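# Sharp adaptive testing for constant covolatility, from fixed to proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A driftless $p$-dimensional process $dZ_t=\Sigma(t)^{1/2}dW_t$ with deterministic $\Sigma$ is observed on a grid of mesh $1/n$. We find the exact detection boundary for the hypothesis that $\Sigma$ equals an unknown constant matrix. Under the alternative, the normalized spot variance of every portfolio has Hölder smoothness $\beta>0$ and radius $L$. Separation is measured by the largest relative deviation of a portfolio variance from its time average, over an interior time interval. For every $p=o(n)$ the boundary is

$$\left(\frac{L^{1/\beta}\,p\,\theta^2}{n\|\psi_\beta\|_{L^2}^2}\right)^{\frac{\beta}{2\beta+1}},\qquad\text{where } \theta>1 \text{ solves }\quad \frac{\theta^2-\theta^{-2}}4-\log\theta=\frac{\log(n/p)}{(2\beta+1)p}$$

and $\psi_\beta$ is the optimal recovery kernel. If $p/n\to\gamma\in(0,1)$, the decisive quantity is the largest mean squared relative deviation of a portfolio: uniformly consistent detection is possible above $\gamma/(1-\gamma)$ and impossible below. The lower bounds hold for all tests. One affine invariant multiscale test with finite-sample level attains all these boundaries without knowing $\beta$ or $L$.

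**Keywords:** Covolatility, detection boundary, high-frequency data, multiscale test, random matrices, sharp adaptivity.

## 1 Introduction

Let $W$ be a standard Brownian motion in $\mathbb R^p$, and let $\Sigma$ be a deterministic continuous function on $[0,1]$ whose values are positive definite matrices. We observe

$$dZ_t=\Sigma(t)^{1/2}dW_t,\qquad t\in[0,1],\tag{1.1}$$

at the times $0,1/n,\dots,1$ and consider the problem

$$H_0:\ \Sigma\text{ is constant}\qquad\text{versus}\qquad H_1:\ \Sigma\text{ is not constant}.\tag{1.2}$$

The constant matrix is unknown and unrestricted, and $p=p_n$ may grow with $n$. If $Z$ describes $p$ assets, then $H_0$ says that every portfolio $u^\top Z$ has constant volatility. We ask how far the volatility of some portfolio must move before the data reveal it.

For $p=1$, Brutsche and Riepl (2026) identified $\sup_t|\sigma^2(t)/\|\sigma\|_{L^2}^2-1|$ as the appropriate distance from constancy. They obtained the rate $(\log n/n)^{\beta/(2\beta+1)}$ and, for $\beta\le1$, the exact constant. Their work continues the white noise theory of Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001).

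For $p\ge2$, tests for covariance breaks are given by Aue et al. (2009), Avanesov and Buzun (2018) and Ryan and Killick (2023), and spectral tests for large spot volatility matrices by Liu et al. (2025). Wang, Yu and Rinaldo (2021) and Moen (2024) prove minimax bounds for covariance change points in operator norm, up to unspecified constants. Exact thresholds are known in spiked models, where they occur at the eigenvalue transition of Baik, Ben Arous and Péché (2005); see Onatski, Moreira and Hallin (2013). The closest result of this kind is due to Johnstone and Onatski (2020). They treat invariant tests for two homogeneous samples whose covariances differ by a matrix of rank one. We know of no earlier exact boundary for (1.2) over a nonparametric class when $p\ge2$.

We apply the distance of Brutsche and Riepl to every portfolio and take the supremum. Over Hölder classes, with no restriction on the rank of the deviation, the problem then has four regimes.

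| Dimension | Detection boundary |
|---|---|
| $p=o(\log n)$ | the univariate boundary, with the same constant |
| $p\asymp\log n$ | the univariate rate, with a constant given by the large deviations of the top eigenvalue of a Gaussian matrix |
| $\log n\ll p\ll n$ | $\big(L^{1/\beta}p/(n\Vert\psi_\beta\Vert_{L^2}^2)\big)^{\beta/(2\beta+1)}$, with no logarithm |
| $p/n\to\gamma\in(0,1)$ | the mean squared relative deviation of some portfolio must exceed $\gamma/(1-\gamma)$ |

To first order, the search over portfolios is therefore free when $p\ll\log n$, and the search over time is free when $p\gg\log n$. In the first three regimes the minimax power below the boundary is asymptotically the level. In the fourth we prove that it tends to zero with the level.

Two difficulties arise that are absent for $p=1$. First, an alternative may move many directions at once, and the matrices $\Sigma(t)$ need not commute, so results on finite-rank perturbations do not give the power of a test. We use instead a criterion for a signed realized covariance matrix to be positive definite (Proposition 3.3). Second, for $p\asymp n$ the unknown baseline matters, and the invariance group $GL_p$ is not amenable. A lower bound for invariant tests therefore need not hold for all tests. We resolve this with an explicit non-uniform prior on the deviating portfolio (Lemma 3.6).

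Section 2 constructs and calibrates the test. Section 3 states the minimax results and explains the main steps. The proofs are in Section 4.

## 2 The multiscale test for constant covolatility

For a scalar or matrix function $f$ on $[0,1]$ put $f[k]=n\int_{(k-1)/n}^{k/n}f(t)\,dt$. The vectors
$$X_k=\sqrt n\,(Z_{k/n}-Z_{(k-1)/n})\sim\mathcal N(0,\Sigma_k),\qquad \Sigma_k:=\Sigma[k],$$
are independent. Let $X$ be the $n\times p$ matrix with rows $X_k^\top$. Its law is denoted by $\mathbb P_\Sigma$, and by $\mathbb P_0$ when $\Sigma\equiv I$. For $a\in\mathbb R^n$ set
$$S=\frac1n\sum_kX_kX_k^\top,\qquad S_a=\sum_ka_kX_kX_k^\top .$$
For a known portfolio $u$, the univariate local statistic is a multiple of $u^\top S_au/u^\top Su$, with centered kernel weights $a$. Maximizing over $u$ gives our main statistic,
$$\Psi^1_a=\lambda_{\max}(S^{-1}S_a).$$

Deviations in many directions can shift the whole spectrum and mask an outlying eigenvalue. Two auxiliary statistics cover this case. Let $\mathcal K$ be the set of multiples of $\lceil\sqrt n\rceil$ in $\{1,\dots,n\}$, and let $S'=n^{-1}\sum_{k\notin\mathcal K}X_kX_k^\top$. Define
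$$\Psi_a^2=|\operatorname{tr}(S^{-1}S_a)|,\qquad \Psi_a^3=\sum_{k,k'\in\mathcal K,\ k\ne k'}a_ka_{k'}\big(X_k^\top S'^{-1}X_{k'}\big)^2 .$$
The latter is a whitened U-statistic of the type used by Li and Chen (2012). A statistic is set to zero if the required inverse does not exist. Let $q_a^s(\eta)=\inf\{x:\mathbb P_0(\Psi_a^s>x)\le\eta\}$ for $s=1,2,3$.

To adapt to $\beta$, we scan over kernels as well as over scales and locations. Let $w_1,w_2,\dots$ enumerate the nonzero, compactly supported step functions on $\mathbb R$ with rational values and finitely many jumps, all at rational points. For $1\le i\le n$, $0\le j\le\log_2n$ and $0\le l\le2^j$, consider $w(t)=w_i(2^jt-l)$. Let $a(i,j,l)$ be the vector $(w[k])_{k\le n}$, centered to have sum zero and scaled to have Euclidean norm one. If $(w[k])_k$ is constant, put $a(i,j,l)=n^{-1/2}(1,\dots,1)$. For $\alpha\in(0,1)$ define
$$\alpha_{ij}=\frac{\alpha}{3\,i(i+1)(j+1)(j+2)(2^j+1)}$$
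and
$$T_n=\mathbb 1\big\{\Psi^s_{a(i,j,l)}>q^s_{a(i,j,l)}(\alpha_{ij})\text{ for some }i,j,l,s\big\}.\tag{2.1}$$

The critical values are governed by the increasing bijection $\mathcal I:[1,\infty)\to[0,\infty)$,
$$\mathcal I(\theta)=\frac{\theta^2-\theta^{-2}}4-\log\theta=\frac12\int_2^{\theta+1/\theta}\sqrt{x^2-4}\,dx .$$

**Theorem 2.1 (Calibration).**

(i) *For all $n$ and $p$, the test $T_n$ is invariant under $X\mapsto XB$, $B\in GL_p$, and $\sup_{\Sigma\in H_0}\mathbb P_\Sigma(T_n=1)\le\alpha$.*

(ii) *Let $\ell=\ell_n\to\infty$. Let $a\in\mathbb R^n$ be unit vectors with sum zero such that $(p+\ell)\max_ka_k^2\to0$ and $\ell^9\max_k|a_k|\to0$. If $\theta=\theta_n$ solves $p\,\mathcal I(\theta)=\ell$, then*
$$q_a^1(e^{-\ell})\le(1+o(1))\sqrt p\,(\theta+1/\theta).$$

For $p\ll\ell$ this bound is asymptotic to the usual multiscale correction $2\sqrt\ell$. For $p\gg\ell$ it is asymptotic to the spectral edge $2\sqrt p$.

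## 3 Minimax optimality and sharp adaptivity

### 3.1 Measuring deviations across portfolios

The relative deviation of the portfolio $u\ne0$ is
$$f_u(t)=\frac{u^\top\Sigma(t)u}{u^\top\bar\Sigma u}-1,\qquad\bar\Sigma=\int_0^1\Sigma(t)\,dt .$$
Fix a nondegenerate compact interval $J\subset(0,1)$ and put
$$d_J(\Sigma)=\sup_{u\neq0}\sup_{t\in J}|f_u(t)|=\sup_{t\in J}\big\|\bar\Sigma^{-1/2}\Sigma(t)\bar\Sigma^{-1/2}-I\big\|,\qquad e(\Sigma)=\sup_{u\neq0}\int_0^1f_u(t)^2dt,$$
where $\|\cdot\|$ is the operator norm.

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The class $\mathcal H(\beta,L)$ consists of the functions with $|f^{(\lfloor\beta\rfloor)}(x)-f^{(\lfloor\beta\rfloor)}(y)|\le L|x-y|^{\beta-\lfloor\beta\rfloor}$. Our alternatives belong to
$$\mathcal S(\beta,L)=\{\Sigma:\ f_u\in\mathcal H(\beta,L)\text{ for all }u\ne0\}.$$
This class and both functionals are invariant under $\Sigma\mapsto B^\top\Sigma B$, $B\in GL_p$. For $p=1$, the class and $d_J$ are those of Brutsche and Riepl (2026).

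### 3.2 Optimal power for $p=o(n)$

Let $\psi_\beta$ minimize $\|\psi\|_{L^2(\mathbb R)}$ over $\psi\in\mathcal H(\beta,1)$ with $\psi(0)\ge1$. It has compact support and $\psi_\beta(0)=1$ (Leonov, 1999). Define $\ell$, $\theta$ and $\rho=\rho_{n,p}(\beta,L)$ by
$$\ell=\frac{\log(n/p)}{2\beta+1},\qquad p\,\mathcal I(\theta)=\ell,\qquad\rho=\left(\frac{L^{1/\beta}\,p\,\theta^2}{n\|\psi_\beta\|_{L^2}^2}\right)^{\frac\beta{2\beta+1}}.\tag{3.1}$$

**Theorem 3.1 (Minimax lower bound).** *Let $p/n\to0$, $\beta,L>0$ and $\alpha,\varepsilon\in(0,1)$. All tests $\phi_n$ with $\sup_{\Sigma\in H_0}\mathbb E_\Sigma\phi_n\le\alpha$ satisfy*
$$\limsup_{n\to\infty}\ \inf_{\substack{\Sigma\in\mathcal S(\beta,L)\\ d_J(\Sigma)\ge(1-\varepsilon)\rho_{n,p}(\beta,L)}}\mathbb E_\Sigma\phi_n\le\alpha .$$

**Theorem 3.2 (Minimax upper bound and adaptivity).** *Let $p/n\to0$ and $\alpha\in(0,1)$. For all $\beta,\varepsilon>0$ and $0<L_1\le L_2<\infty$, the test (2.1) satisfies*
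$$\lim_{n\to\infty}\ \inf_{L\in[L_1,L_2]}\ \inf_{\substack{\Sigma\in\mathcal S(\beta,L)\\ d_J(\Sigma)\ge(1+\varepsilon)\rho_{n,p}(\beta,L)}}\mathbb P_\Sigma(T_n=1)=1 .$$

Formula (3.1) contains the first three regimes of the introduction. If $p=o(\log n)$, then $p\theta^2\sim4\log n/(2\beta+1)$, which gives the constant of Brutsche and Riepl. If $p/\log n\to\kappa\in(0,\infty)$, then $\theta\to\mathcal I^{-1}\big(1/((2\beta+1)\kappa)\big)$. If $p\gg\log n$, then $\theta\to1$.

For the lower bound we plant a bump in a random portfolio at one of about $e^\ell$ locations. If the bump has strength $\vartheta>1$ on the scale of $\theta$, its log-likelihood ratio is at most about $p\,\mathcal I(\vartheta)$. The same bump creates an eigenvalue at $\sqrt p(\vartheta+1/\vartheta)$, and the null probability of such an eigenvalue is about $e^{-p\mathcal I(\vartheta)}$. The two exponents agree, which is why the bounds match.

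The upper bound must cover all alternatives in the class. It rests on the following result, which applies both for $p=o(n)$ and for $p\asymp n$. Here $\|\cdot\|_1$ is the nuclear norm.

**Proposition 3.3.** *Let $p\to\infty$ and fix $c_0\in(0,1)$. Let $m\in\mathbb R^n$ and $r_k=m_k/(1+m_k)$ satisfy*
$$c_0\le1+m_k\le c_0^{-1},\qquad\sum_kr_k=p+o(p),\qquad\sum_kr_k^2\le(1-c_0)p.\tag{3.2}$$
*Put $A=\sum_km_kX_kX_k^\top$ and $\Theta=\sum_kr_k\Sigma_k$.*

(a) *There is $c>0$ such that $\mathbb P_0(A\succ0)\ge1-e^{-cp}$ for large $n$.*

(b) *We have $\mathbb P_\Sigma(A\succeq0)\to0$ provided that $\max_k\|\Sigma_k\|\le c_0^{-1}$ and*
$$\sum_km_k^2\|\Sigma_k-I\|_1=o(p^2),\qquad\operatorname{tr}\Theta\le p^2+o(p^2),\qquad\lambda_{\min}(\Theta)\le-c_0p.\tag{3.3}$$

Part (a) follows from Gordon's (1988) escape argument. For part (b) we use Gaussian integration by parts and the Poincaré inequality, as in Pastur and Shcherbina (2011), to derive an equation of Silverstein–Bai (1995) type. We then show that this equation has no positive definite solution. In our applications, an auxiliary statistic rejects whenever one of the first two conditions in (3.3) fails.

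### 3.3 Optimal power in proportional dimension

Put $e_\gamma=\gamma/(1-\gamma)$ for $\gamma<1$ and $e_\gamma=\infty$ for $\gamma\ge1$. For a continuous function $f>-1$ with $\int_0^1 f=0$, let
$$\mathcal R(f)=\{B^\top(I+f\,uu^\top)B:\ B\in GL_p,\ |u|=1\}.$$
For $\Sigma\in\mathcal R(f)$, the portfolio deviations are multiples $cf$ with $c\in[0,1]$, and $c=1$ occurs. Hence $e(\Sigma)=\int f^2$ and $d_J(\Sigma)=\sup_J|f|$. Moreover $\Sigma\in\mathcal S(\beta,L)$ if $f\in\mathcal H(\beta,L)$.

**Theorem 3.4 (Proportional dimension).** *Let $p/n\to\gamma\in(0,\infty]$.*

(i) *Let $f$ be as above with $\int f^2<e_\gamma$. For every $\delta>0$ there is $\alpha_0>0$ such that all tests $\phi_n$ of level $\alpha_0$ satisfy*
$$\limsup_{n\to\infty}\inf_{\Sigma\in\mathcal R(f)}\mathbb E_\Sigma\phi_n\le\delta .$$

(ii) *Let $\gamma<1$. For all $\alpha\in(0,1)$ and $\beta,L,\varepsilon>0$, the power of $T_n$ tends to one uniformly over $\{\Sigma\in\mathcal S(\beta,L):e(\Sigma)\ge e_\gamma+\varepsilon\}$.*

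This also gives the boundary in the distance $d_J$. Let $\mathcal F=\{f\in\mathcal H(\beta,L):f\ge-1,\ \int_0^1f=0\}$ and
$$\omega_\gamma=\max\Big\{\sup_J|f|:\ f\in\mathcal F,\ \int_0^1f^2\le e_\gamma\Big\}.$$

**Corollary 3.5.** *Let $p/n\to\gamma\in(0,\infty]$ and $\varepsilon\in(0,1)$. The conclusion of Theorem 3.4(i) holds with $\mathcal R(f)$ replaced by $\{\Sigma\in\mathcal S(\beta,L):d_J(\Sigma)\ge(1-\varepsilon)\omega_\gamma\}$. The power of $T_n$ tends to one uniformly over $\{\Sigma\in\mathcal S(\beta,L):d_J(\Sigma)\ge(1+\varepsilon)\omega_\gamma\}$.*

The last set is empty when $e_\gamma\ge\max_{\mathcal F}\int f^2$, and in particular when $\gamma\ge1$.

To prove Theorem 3.4(i), we reduce by the triangular group, which is amenable. This leaves the factor $Q$ of the decomposition $X=QR$, which carries more information than the column space of $X$. The next lemma supplies a prior under which the planted direction is uniform within that space.

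**Lemma 3.6.** *Let $p<n$, and let $R$ be upper triangular with independent entries $R_{jj}\sim\chi_{n-j+1}$ and $R_{ji}\sim\mathcal N(0,1)$ for $i>j$. There is a random vector $u$, independent of $R$, with $Ru\sim\mathcal N(0,I_p)$.*

The remaining task is to detect a heteroscedastic vector planted in a random subspace. We treat it by a conditional second moment bound, a method used for spiked models by Perry et al. (2018).

**Remark 3.7 (Two samples).** If a two-valued step function is inserted for $f$, the equation $\int f^2=\gamma/(1-\gamma)$ gives the spiked F-matrix threshold in Table 3 of Johnstone and Onatski (2020). Theorem 3.4 shows that for a general profile only the $L^2$ norm of the relative deviation matters.

**Remark 3.8 (Scope).** The upper bounds are uniform, so they extend by conditioning to a random $\Sigma$ that is independent of $W$ and lies in the stated classes. We do not treat leverage, drift, jumps or observation noise. Our results are of first order, with fixed $\varepsilon$, whereas Brutsche and Riepl allow $\varepsilon\to0$ at an explicit speed for $p=1$.

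## 4 Proofs

We first collect some tools. Subsection 4.1 proves Proposition 3.3, and the remaining subsections treat the calibration, the lower bounds and the upper bounds.

**Notation.** We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,C>0$ do not depend on $n$ and may change between occurrences. Integrals over spheres are taken with respect to the uniform probability measure. To prove a limit statement it suffices to verify it along a further subsequence of any subsequence, so we pass to subsequences freely.

**Lemma 4.1.** *A sequence in $\mathcal H(\beta,L)$ that is bounded in $L^1$ on a compact interval has a subsequence converging there uniformly to an element of $\mathcal H(\beta,L)$.*

*Proof.* Subtract the Taylor polynomial of degree $\lfloor\beta\rfloor$ at a fixed point. The remainders and their derivatives up to that order are bounded and equicontinuous. The polynomials are then bounded in $L^1$, so their coefficients are bounded. The Arzelà–Ascoli theorem gives the claim. ∎

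In particular $\mathcal F$ is compact. Hence the functions $\Sigma\in\mathcal S(\beta,L)$ with $\bar\Sigma=I$ are bounded and equicontinuous in operator norm, uniformly in $p$.

For independent standard normal $g_k$, real coefficients $b_k$ and $x>0$,
$$\mathbb P\Big(\Big|\sum_kb_k(g_k^2-1)\Big|>2|b|\sqrt x+2|b|_\infty x\Big)\le2e^{-x}.\tag{4.1}$$
This is Lemma 1 of Laurent and Massart (2000); see Brutsche and Riepl (2026, Lemma 5.3) for signed coefficients.

**Lemma 4.2.** *Let $\max_k\|\Sigma_k\|\le K$, $\eta\in(0,1/2)$, $x>0$ and $y=x+p\log(3/\eta)$. With probability at least $1-2e^{-x}$,*
$$\Big\|\sum_kb_k(X_kX_k^\top-\Sigma_k)\Big\|\le\frac{2K}{1-2\eta}\big(|b|\sqrt y+|b|_\infty y\big).$$

*Proof.* The unit sphere has an $\eta$-net with at most $(3/\eta)^p$ points. For symmetric $M$, the maximum of $|u^\top Mu|$ over the net is at least $(1-2\eta)\|M\|$. Apply (4.1) at each point of the net. ∎

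Let $\Gamma$ be a symmetric $p\times p$ matrix with independent entries $\Gamma_{ij}\sim\mathcal N(0,1+\delta_{ij})$, $i\le j$. We use two known facts, valid for fixed $\vartheta>1$ as $p\to\infty$.

- **(G1)** $p^{-1}\log\mathbb P\big(\lambda_{\max}(\Gamma)\ge\sqrt p(\vartheta+1/\vartheta)\big)\to-\mathcal I(\vartheta)$ (Ben Arous, Dembo and Guionnet, 2001, Theorem 6.2).
- **(G2)** In probability, the spectral distribution of $\vartheta e_1e_1^\top+\Gamma/\sqrt p$ tends to the semicircle law on $[-2,2]$, and its largest eigenvalue tends to $\vartheta+1/\vartheta$ (Wigner's theorem; Capitaine, Donati-Martin and Féral, 2009, Theorem 2.1).

We transfer these facts by Lindeberg's replacement method (see Chatterjee, 2006), arranged so that the errors are relative.

**Lemma 4.3.** *Let $|a|=1$ and $\Xi_a=\sum_ka_k(g_kg_k^\top-I)$, with independent $g_k\sim\mathcal N(0,I_p)$. Let $\Phi$ be a $C^3$ function of a symmetric matrix with $|D^j\Phi(M)[H,\dots,H]|\le(t\|H\|)^j$ for $j=1,2,3$, where $t\ge1$. If $(tp)^3|a|_\infty\to0$, then for large $n$ and all $x\in\mathbb R$, $y>0$,*
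$$\mathbb P(\Phi(\Xi_a)\ge x)\le3\,\mathbb P(\Phi(\Gamma)\ge x-y)+3e^{-y}.$$

*Proof.* Put $\Upsilon=(1+e^{x-\Phi})^{-1}$. The first three derivatives of the logistic function are bounded in absolute value by the function itself. Therefore
$$e^{-t\|H\|}\le\frac{\Upsilon(M+H)}{\Upsilon(M)}\le e^{t\|H\|},\qquad|D^3\Upsilon(M)[H,H,H]|\le C(t\|H\|)^3\Upsilon(M).$$
Let $H_k=a_k(g_kg_k^\top-I)$ and $H_k'=a_k\Gamma_k$, with independent copies $\Gamma_k$ of $\Gamma$. The entries of $H_k$ and $H_k'$ have the same means and covariances. Both norms, divided by $p|a_k|$, have an exponential moment bounded uniformly in $p$. Taylor's formula gives
$$|\mathbb E\Upsilon(M+H_k)-\mathbb E\Upsilon(M+H_k')|\le C(tp|a_k|)^3\Upsilon(M)\le2C(tp|a_k|)^3\,\mathbb E\Upsilon(M+H_k').$$
Replacing the summands one at a time, we obtain for large $n$
$$\mathbb E\Upsilon(\Xi_a)\le\exp\big(2C(tp)^3|a|_\infty\big)\,\mathbb E\Upsilon(\Gamma)\le\tfrac32\,\mathbb E\Upsilon(\Gamma).$$
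Finally, $\frac12\mathbb 1\{\Phi\ge x\}\le\Upsilon\le\mathbb 1\{\Phi\ge x-y\}+e^{-y}$. ∎

### 4.1 Proof of Proposition 3.3

Condition (3.2) implies $|m|^2\le p/c_0^2$. Define
$$F(\delta)=\sum_k\frac{\delta m_k}{1+\delta m_k}.$$
Then $F(1)=p+o(p)$ and $F'(1)=\sum_kr_k(1-r_k)\ge c_0p-o(p)$. On $[0,1+c_0/2]$ we have $-Cp\le F''\le0$. Consequently there is a fixed $\delta_0\in(1,1+c_0/2)$ with $F(\delta_0)\ge(1+c)p$ for large $n$, and
$$F(\delta)\le p-c_0(1-\delta)p+o(p)\qquad\text{uniformly in }\delta\in[0,1].\tag{4.2}$$

**Proof of (a).** Let $\mathcal C=\{v\in\mathbb R^n:\sum_km_kv_k^2\le0\}$. The matrix $A$ fails to be positive definite exactly when $Xu\in\mathcal C$ for some unit vector $u$.

Take $g\sim\mathcal N(0,I_n)$, $g'\sim\mathcal N(0,I_p)$ and $g_0\sim\mathcal N(0,1)$, independent of each other and of $X$. For unit vectors $u\in\mathbb R^p$ and $y\in\mathbb R^n$, compare the processes $y^\top Xu+g_0$ and $y^\top g+u^\top g'$. The covariance of the first exceeds that of the second by $(1-u^\top u')(1-y^\top y')$. This is nonnegative, and it vanishes for $u=u'$. Under these conditions Gordon's (1985) min–max inequality states that
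$$\mathbb P\Big(\min_{u,v}\max_y\,[y^\top Xu+g_0-y^\top v]<0\Big)\le\mathbb P\Big(\min_{u,v}\max_y\,[y^\top g+u^\top g'-y^\top v]<0\Big),$$
where $v$ ranges over any compact subset of $\mathcal C$. Exhausting $\mathcal C$ and using $\mathbb P(g_0<0)=1/2$, we get
$$\mathbb P_0(A\not\succ0)\le2\,\mathbb P\big(\operatorname{dist}(g,\mathcal C)\le|g'|\big).$$
For $v\in\mathcal C$, minimization in each coordinate shows
$$|g-v|^2\ge|g-v|^2+\delta_0\sum_km_kv_k^2\ge\sum_k\frac{\delta_0m_k}{1+\delta_0m_k}\,g_k^2 .$$
The last sum minus $|g'|^2$ has mean $F(\delta_0)-p\ge cp$. Its coefficients are bounded, and their squares sum to $O(p)$. Now (4.1) gives (a).

**Proof of (b).** Suppose that $\mathbb P_\Sigma(A\succeq0)$ stays bounded away from zero along a subsequence. Put $z=c_0^7/4$, $\tilde A=A+zpI$ and $\lambda=\lambda_{\min}(\tilde A)$.

*Step 1: localization.* Let $A_2=\sum_km_k^2X_kX_k^\top$. By Lemma 4.2, each moment of $\|A_2\|/p$ is bounded. The same holds for $|X_k|^2/p$.

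Write $\nabla_k$ for the gradient in $X_k$. Almost everywhere $\nabla_k\lambda=2m_k(v^\top X_k)v$ for a unit eigenvector $v$, so $\sum_k|\nabla_k\lambda|^2\le4\|A_2\|$. The Gaussian Poincaré inequality gives $\operatorname{Var}\lambda\le Cp$. Since $\lambda\ge zp$ with probability bounded away from zero, it follows that the event $\mathcal B=\{\lambda<zp/2\}$ has probability $O(1/p)$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $z/4$ and to $1$ above $z/2$. Set
$$\varphi=\chi(\lambda/p),\qquad G=\tilde A^{-1}\mathbb 1\{\lambda>zp/4\},\qquad y_k=X_k^\top GX_k,$$
and
$$\bar G=\mathbb E[\varphi G],\qquad\bar y_k=\mathbb E[\varphi y_k],\qquad\delta=\operatorname{tr}\bar G .$$
Then $0\preceq G\preceq(C/p)I$, and $\bar y_k,\delta\in[0,C]$. Moreover
$$|\nabla_k\varphi|\le C|m_k||X_k|\mathbb 1_{\mathcal B}/p,\qquad\sum_k|\nabla_k\varphi|^2\le C\|A_2\|/p^2 .$$
Where $\varphi>0$, we have $\nabla_jy_k=2\big(\mathbb 1_{j=k}-m_jX_j^\top GX_k\big)GX_k$. Therefore
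$$\sum_j|\nabla_j(\varphi y_k)|^2\le C\big(y_k^2\|A_2\|/p^2+|GX_k|^2+\|A_2\||GX_k|^4\big).$$
The right side has expectation $O(1/p)$, so $\operatorname{Var}(\varphi y_k)\le C/p$. Since $\|\mathbb EG-\bar G\|\le Cp^{-2}$, we conclude that
$$\big\|\mathbb E[\varphi y_kG]-\bar y_k\bar G\big\|\le Cp^{-3/2}.\tag{4.3}$$

*Step 2: two approximate identities.* Gaussian integration by parts in $X_k$ gives
$$\mathbb E[\varphi GX_kX_k^\top]=\Big(\bar G-m_k\mathbb E[\varphi y_kG]-m_k\mathbb E[\varphi GX_kX_k^\top G]+\mathbb E[GX_k(\nabla_k\varphi)^\top]\Big)\Sigma_k.\tag{4.4}$$
The last expectation has nuclear norm at most $C|m_k|p^{-2}\,\mathbb E[|X_k|^2\mathbb 1_{\mathcal B}]\le C|m_k|p^{-3/2}$. The expectation before it has nuclear norm $O(1/p)$. Taking traces and using (4.3), we get, uniformly in $k$,
$$\bar y_k=(1-m_k\bar y_k)\operatorname{tr}(\bar G\Sigma_k)+O(p^{-1/2}).\tag{4.5}$$

Next multiply (4.4) by $m_k$ and sum over $k$. For unit vectors $v,v'$, the Cauchy–Schwarz inequality bounds the contribution of the third term by
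$$\sum_km_k^2\,\mathbb E\big[|v^\top GX_k||X_k^\top G\Sigma_kv'|\big]\le C\big(\mathbb E\,v^\top GA_2Gv\big)^{1/2}\Big(\sum_km_k^2\,\mathbb E|GX_k|^2\Big)^{1/2}\le Cp^{-1/2}.$$
The other errors sum to at most $C|m|^2p^{-3/2}=O(p^{-1/2})$. Since $\varphi G\tilde A=\varphi I$ and $\mathbb E\varphi\to1$, we obtain $\|\bar GT-I\|\to0$, where
$$T=zpI+\sum_km_k(1-m_k\bar y_k)\Sigma_k=zpI+\Theta+\sum_km_k^2\zeta_k\Sigma_k,\qquad\zeta_k=\frac1{1+m_k}-\bar y_k .$$
Thus $\bar G\succ0$, and all eigenvalues of $\bar G^{1/2}T\bar G^{1/2}$ are $1+o(1)$. Using $\operatorname{tr}\bar G^{-1}\ge p^2/\delta$, we find
$$T\succ0,\qquad\operatorname{tr}T\ge(1-o(1))\,p^2/\delta.\tag{4.6}$$

*Step 3: contradiction.* The $\zeta_k$ are bounded, so (3.3) and (4.6) give
$$(1-o(1))\,p/\delta\le(1+z)p+\sum_km_k^2\zeta_k+o(p).\tag{4.7}$$
In particular $\delta\ge c$.

By (3.3) there is a set of indices $\mathcal G$ with $\max_{k\in\mathcal G}\|\Sigma_k-I\|_1=o(p)$ and $\sum_{k\notin\mathcal G}m_k^2=o(p)$. For $k\in\mathcal G$, equation (4.5) becomes $\bar y_k(1+\delta m_k)=\delta+o(1)$. Since $0\le\bar y_k\le C$, this forces $1+\delta m_k\ge c$, and
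$$\zeta_k=\frac{1-\delta}{(1+m_k)(1+\delta m_k)}+o(1)\qquad\text{uniformly in }k\in\mathcal G.\tag{4.8}$$

If $\delta\ge1$, then $\zeta_k\le o(1)$ on $\mathcal G$. If $\delta<1$, then (4.8) gives $\sum_km_k^2\zeta_k=F(\delta)/\delta-F(1)+o(p)$, and (4.7) yields $F(\delta)\ge(1-z)p-o(p)$. By (4.2), this implies $1-\delta\le z/c_0+o(1)$.

In both cases $\zeta_k\le z/c_0^3+o(1)$ on $\mathcal G$. Therefore
$$\lambda_{\min}(T)\le\lambda_{\min}(\Theta)+(1+c_0^{-6})zp+o(p)\le-c_0p/2+o(p),$$
which contradicts (4.6). ∎

We shall apply the proposition to weights $m_k=x/n-sa_k$ with $s>0$. Then $A=xS-sS_a$, and
$$A\succ0\iff\Psi_a^1<x/s,\qquad A\not\succeq0\iff\Psi_a^1>x/s.\tag{4.9}$$
Suppose that $p\to\infty$ and that $a$ is a unit vector with sum zero and $p|a|_\infty^2\to0$. For fixed $\vartheta>1$ choose
$$s=\sqrt p/\vartheta,\qquad x=p(1+\vartheta^{-2}),\qquad\text{so that}\quad x/s=\sqrt p\,(\vartheta+1/\vartheta).\tag{4.10}$$
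Then $|m|_\infty\to0$, $\sum_km_k=x$ and $|m|^2=p/\vartheta^2+o(p)$. Since $r_k=m_k-m_k^2/(1+m_k)$, condition (3.2) holds.

### 4.2 Proof of Theorem 2.1 (Calibration)

Each $\Psi_a^s$ is unchanged under $X\mapsto XB$, so its law under any constant $\Sigma$ is its law under $\mathbb P_0$. The levels $\alpha_{ij}$, summed over $i,j,l,s$, total at most $\alpha$. This proves (i).

For (ii), note that $S_a$ has the law of $\Xi_a$, and that $p+\ell=o(n)$ because $|a|_\infty^2\ge1/n$. By Lemma 4.2, $\|S-I\|=o(1)$ outside an event of probability $e^{-\ell}/2$. Outside that event, $\Psi_a^1\le(1+o(1))\max\{\lambda_{\max}(S_a),0\}$. We may assume $\theta\to\theta_\infty\in[1,\infty]$.

- **Case $\theta_\infty=\infty$.** Here $p=o(\ell)$ and $p\theta^2\sim4\ell$. By Lemma 4.2, $\|S_a\|\le(2+o(1))\sqrt\ell/(1-2\eta)$ outside an event of probability $e^{-\ell}/2$. Let $\eta\downarrow0$.

- **Case $\theta_\infty=1$.** Here $\ell=o(p)$. For each $\vartheta>1$, Proposition 3.3(a) with the weights (4.10) gives $\mathbb P_0\big(\Psi_a^1\ge\sqrt p(\vartheta+1/\vartheta)\big)\le e^{-cp}\le e^{-\ell}$ for large $n$.

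- **Case $1<\theta_\infty<\infty$.** Here $p\asymp\ell$. By Duhamel's formula and Hölder's inequality for Schatten norms, the $j$th derivative of $M\mapsto\operatorname{tr}e^{p^2M}$ in direction $H$ is at most $(p^2\|H\|)^j\operatorname{tr}e^{p^2M}$ in absolute value. Hence Lemma 4.3 applies to $\Phi(M)=\log\operatorname{tr}e^{p^2M}$ with $t=2p^2$. Since $0\le\Phi-p^2\lambda_{\max}\le\log p$, the choice $y=p^2$ gives
$$\mathbb P(\lambda_{\max}(\Xi_a)\ge x)\le3\,\mathbb P(\lambda_{\max}(\Gamma)\ge x-2)+3e^{-p^2}.$$
For $x=\sqrt p(\vartheta+1/\vartheta)$ with any $\vartheta>\theta_\infty$, the right side is $o(e^{-\ell})$ by (G1). ∎

### 4.3 Proofs of the minimax lower bounds

For $p=o(n)$ define the bandwidth $h=(\rho/L)^{1/\beta}$. From (3.1),
$$n\rho^2h\|\psi_\beta\|_{L^2}^2=p\theta^2\asymp p+\ell,\qquad\log(1/h)\sim\ell\to\infty,\qquad\log(1/\rho)\sim\beta\ell.\tag{4.11}$$
In particular $nh\to\infty$.

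**Proof of Theorem 3.1.** We may assume $\theta\to\theta_\infty\in[1,\infty]$. Decreasing $\varepsilon$ only strengthens the claim.

*Construction of the hypotheses.* Choose $N\asymp1/h$ points $t_l\in J\cap n^{-1}\mathbb Z$ such that the functions
$$b_l(t)=(1-\varepsilon/2)\,\rho\,\psi_\beta\big((t-t_l)/h\big)$$
affect disjoint sets of increments. For a unit vector $u$ put $\Sigma^{l,u}=I+b_l\,uu^\top$. For a unit vector $v$,
$$f_v=\frac{(u^\top v)^2(b_l-\int b_l)}{1+(u^\top v)^2\int b_l},\qquad\int b_l=O(\rho h).$$
Hence $\Sigma^{l,u}\in\mathcal S(\beta,L)$ and $d_J(\Sigma^{l,u})\ge(1-\varepsilon)\rho$ for large $n$.

Take $u=e_1$ if $\theta_\infty=\infty$, and let $u$ be uniform on the sphere otherwise. Let $\mathbb Q_l$ be the resulting law of $X$, and let $\Lambda_l=d\mathbb Q_l/d\mathbb P_0$. Under $\mathbb P_0$ the $\Lambda_l$ are independent and identically distributed. The minimal power of $\phi_n$ is at most $\alpha+\mathbb E_0|N^{-1}\sum_l\Lambda_l-1|$. Truncation at a level $\tau$ gives
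$$\mathbb E_0\Big|\frac1N\sum_l\Lambda_l-1\Big|\le\sqrt{\tau/N}+2\,\mathbb Q_1(\Lambda_1>\tau).$$
Since $\log N\sim\ell$, it suffices to show that for some $c>0$,
$$\mathbb Q_1\big(\log\Lambda_1>(1-c)\ell\big)\to0.\tag{4.12}$$
From now on $b\in\mathbb R^n$ denotes the vector of cell averages of the first bump. It satisfies $|b|_\infty=O(\rho)$ and $|b|^2\sim(1-\varepsilon/2)^2p\theta^2$.

*Case $\theta_\infty=\infty$.* Under $\mathbb Q_1$ we have $\log\Lambda_1=\frac12\sum_k\big(b_kg_k^2-\log(1+b_k)\big)$ with independent standard normal $g_k$. The mean is asymptotic to $|b|^2/4\sim(1-\varepsilon/2)^2\ell$, and the variance is $O(\ell)$. This gives (4.12).

*Case $\theta_\infty=1$.* Let $u,u'$ be independent and uniform. For some fixed $\kappa<1$ and large $n$,
$$\mathbb E_{\mathbb Q_1}\Lambda_1=\mathbb E_0\Lambda_1^2=\mathbb E\prod_k\big(1-b_k^2(u^\top u')^2\big)^{-1/2}\le\mathbb E\,e^{\kappa p(u^\top u')^2/2}\le(1-\kappa)^{-1/2}.$$
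The last step holds because the even moments of $\sqrt p\,u^\top u'$ are at most those of a standard normal variable. Markov's inequality gives (4.12).

*Case $1<\theta_\infty<\infty$.* Here $p\asymp\log n$ and $\rho\le n^{-c}$. We may assume $\vartheta:=(1-\varepsilon/2)\theta_\infty>1$. With $\tilde b_k=b_k/(1+b_k)$,
$$\Lambda_1=\prod_k(1+b_k)^{-1/2}\int\exp\Big(\frac12\sum_k\tilde b_k(u^\top X_k)^2\Big)du .$$
This expression is rotation invariant. Its law under $\mathbb Q_1$ can therefore be computed with $X_k=(I+b_ke_1e_1^\top)^{1/2}g_k$. For $a=\tilde b/|\tilde b|$,
$$\sum_k\tilde b_kX_kX_k^\top=\Big(\sum_k\tilde b_k\Big)I+|\tilde b|\,\Xi_a+\Big(\sum_k\tilde b_kb_k\Big)e_1e_1^\top+E,$$
where $E$ is a sum of independent centered matrices with $\mathbb E\|E\|_F^2\le Cp\sum_kb_k^4\to0$.

Both $|\tilde b|^2$ and $\sum_k\tilde b_kb_k$ are asymptotic to $\vartheta^2p$, and $\|\Xi_a\|=O_P(\sqrt p)$ by Lemma 4.2. Also $\frac12\sum_k\big(\tilde b_k-\log(1+b_k)\big)\sim-\vartheta^2p/4$. Hence
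$$\log\Lambda_1=-\frac{\vartheta^2p}4+\Phi(\Xi_a)+o_P(p),\qquad\Phi(M)=\log\int\exp\Big(\frac{\vartheta p}2\,u^\top\big(\vartheta e_1e_1^\top+M/\sqrt p\big)u\Big)du .$$
The derivatives of $\Phi$ in direction $H$ are cumulants of a variable bounded by $\vartheta\sqrt p\,\|H\|/2$. So Lemma 4.3 applies with $t=\vartheta\sqrt p$ and $y=\sqrt p$, and it remains to bound $\Phi(\Gamma)$.

Spherical integrals of this kind were evaluated by Guionnet and Maïda (2005). We need only an upper bound, which is elementary. For $B\succ0$, the inequality $\log x\le x-1$ gives
$$(\det B)^{-1/2}=\int(u^\top Bu)^{-p/2}du\ge\int e^{-p(u^\top Bu-1)/2}du .$$
Let $Y=\vartheta e_1e_1^\top+\Gamma/\sqrt p$ and $z>\vartheta+1/\vartheta$. By (G2), $B=\vartheta(zI-Y)$ is positive definite with probability tending to one, and
$$\frac{\Phi(\Gamma)}p\le\frac{\vartheta z-1}2-\frac{\log\vartheta}2-\frac12\int_{-2}^2\log(z-x)\frac{\sqrt{4-x^2}}{2\pi}\,dx+o_P(1).$$
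As $z\downarrow\vartheta+1/\vartheta$, the integral tends to $\log\vartheta+1/(2\vartheta^2)$. We obtain $\log\Lambda_1\le p\,\mathcal I(\vartheta)+o_P(p)$. Since $\ell/p\to\mathcal I(\theta_\infty)>\mathcal I(\vartheta)$, (4.12) follows. ∎

**Proof of Lemma 3.6.** Let $\eta_j$ be the first coordinate of a uniform unit vector in $\mathbb R^{n-j+1}$. Take the $\eta_j$ independent of each other and of $R$. Then $R_{jj}\eta_j\sim\mathcal N(0,1)$. For $j=p,p-1,\dots,1$ define
$$U_j=\sum_{i>j}u_i^2,\qquad u_j=\eta_j\sqrt{1-U_j}.$$
We have
$$(Ru)_j=\sqrt{1-U_j}\,R_{jj}\eta_j+\sum_{i>j}R_{ji}u_i .$$
Condition on the $\eta_i$ and on the rows $i$ of $R$, for all $i>j$. The two terms are then independent centered normal variables with variances $1-U_j$ and $U_j$. Thus $(Ru)_j$ is standard normal and independent of $((Ru)_i)_{i>j}$. ∎

**Proof of Theorem 3.4(i).** Appending independent Brownian coordinates maps $H_0$ and $\mathcal R(f)$ into the corresponding sets in a higher dimension. A lower bound therefore carries over to all higher dimensions, and we may assume $\gamma<1$.

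Put $d_k=1+f[k]$, $D=\operatorname{diag}(d_k)$ and $\kappa=1+\int f^2$. Then
$$c\le d_k\le C,\qquad\sum_kd_k=n,\qquad\sum_kd_k^2\le\kappa n,\qquad(1-\gamma)\kappa<1.\tag{4.13}$$
Relabel the rows so that $d_1\le\dots\le d_n$. Let $\Lambda=d\mathcal N(0,D)/d\mathcal N(0,I_n)$. Draw $u$ from the law in Lemma 3.6, and let $\mathbb Q$ be the law of $X$ under $\Sigma=I+f\,uu^\top/|u|^2$, averaged over $u$. Then $d\mathbb Q/d\mathbb P_0=\mathbb E_u\Lambda(Xu/|u|)$.

*Step 1: reduction.* Write $X=QR$, where $Q$ has orthonormal columns and $R$ belongs to the group of upper triangular matrices with positive diagonal. Under $\mathbb P_0$, the frame $Q$ is uniform and independent of $R$, and $R$ has the law in Lemma 3.6 (Bartlett's decomposition).

This group is solvable, hence amenable. It therefore carries probability measures $\nu_i$ such that, for every $R$, the left translate of $\nu_i$ by $R$ differs from $\nu_i$ by $o(1)$ in total variation as $i\to\infty$ (see Bondar and Milnes, 1981). For fixed $n$ it follows that
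$$\int\phi_n(XR')\,\nu_i(dR')-\int\phi_n(QR')\,\nu_i(dR')\to0\qquad\text{for every }X\text{ of full rank}.$$
Both $H_0$ and $\mathcal R(f)$ are invariant. By dominated convergence, for large $i$ the second integral is a test $\bar\phi_n(Q)$ with
$$\mathbb E_0\bar\phi_n\le\alpha_0+\frac1n,\qquad\mathbb E_{\mathbb Q}\bar\phi_n\ge\inf_{\Sigma\in\mathcal R(f)}\mathbb E_\Sigma\phi_n-\frac1n .$$
This is the Hunt–Stein argument.

*Step 2: truncation.* For $K>0$ let
$$E_K=\Big\{x\in\mathbb R^n:\max_j\Big|\sum_{k\le j}(x_k^2/d_k-1)\Big|\le K\sqrt n\Big\}.$$
By Kolmogorov's inequality, $\mathcal N(0,D)(E_K^c)\le2/K^2$. For $x\in E_K$ and $0\le v_1\le\dots\le v_n$, summation by parts gives
$$\Big|\sum_kv_k(x_k^2/d_k-1)\Big|\le2Kv_n\sqrt n.\tag{4.14}$$
In particular $|x|^2$ and $x^\top D^{-1}x$ are both $n+O(\sqrt n)$ on $E_K$.

Let $x\in E_K$ and $|\varrho^2-n|\le\sqrt n$. Then $x'=\varrho x/|x|$ is a multiple $1+O(n^{-1/2})$ of $x$. Hence $x'\in E_{K'}$ for some $K'$ independent of $n$, and
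$$\log\frac{\Lambda(x')}{\Lambda(x)}=\frac12\Big(\frac{\varrho^2}{|x|^2}-1\Big)\big(|x|^2-x^\top D^{-1}x\big)=O(1).$$
For unit vectors $y$ define $\lambda(y)=\mathbb E\big[(\Lambda\mathbb 1_{E_{K'}})(\chi_ny)\big]$. This is the density of $\xi/|\xi|$ on the event $\{\xi\in E_{K'}\}$, where $\xi\sim\mathcal N(0,D)$. Since $\mathbb P(|\chi_n^2-n|\le\sqrt n)\ge c$, we have shown that $(\Lambda\mathbb 1_{E_K})(x)\le C_K\lambda(x/|x|)$.

Now let $X\sim\mathbb P_0$ be independent of $u$. By Lemma 3.6, given $Q$, the direction of $Xu=QRu$ is uniform on the unit sphere of the column space of $Q$. Let $\bar\lambda(Q)$ be the average of $\lambda$ over that sphere. Then
$$\mathbb E_{\mathbb Q}\bar\phi_n\le\frac2{K^2}+C_K\,\mathbb E_0[\bar\phi_n\bar\lambda]\le\frac2{K^2}+C_K\Big(\big(\alpha_0+\tfrac1n\big)\,\mathbb E_0\bar\lambda^2\Big)^{1/2}.$$
It suffices to show that $\mathbb E_0\bar\lambda^2=O(1)$ for each $K$. We can then choose first $K$ large and next $\alpha_0$ small.

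*Step 3: the second moment.* We have $\mathbb E_0\bar\lambda^2=\mathbb E[\lambda(y)\lambda(y')]$, where $y,y'$ are conditionally independent uniform unit vectors in a uniformly random $p$-dimensional subspace. Their joint law is rotation invariant. The overlap $q=y^\top y'$ has density $s_p(1-q^2)^{(p-3)/2}$, where $s_p=O(\sqrt p)$ increases with $p$.

Since $\lambda(y)\le(\det D)^{-1/2}(y^\top D^{-1}y)^{-n/2}\le C^n$, the region $|q|>x_1$ contributes at most $2s_pC^{2n}(1-x_1^2)^{(p-3)/2}$. This tends to zero for a fixed $x_1$ close enough to one.

Relative to two independent uniform unit vectors of $\mathbb R^n$, the pair $(y,y')$ has density at most $(1-q^2)^{-(n-p)/2}$. The remaining contribution is therefore at most
$$\mathbb E\big[\mathbb 1_{\mathcal E}\,(1-q^2)^{-(n-p)/2}\big].\tag{4.15}$$
Here $q$ now denotes the cosine of the angle between $\xi=D^{1/2}g$ and $\xi'=D^{1/2}g'$, for independent standard normal vectors $g,g'$, and $\mathcal E=\{\xi,\xi'\in E_{K'},\ |q|\le x_1\}$.

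Fix $x\in(0,x_1]$. Define $c_k\in(0,1)$ by $c_k/(1-c_k^2)=\tau d_k$, where $\tau>0$ is chosen so that $\sum_kd_kc_k=nx$. Since $c_1\le x_1$, the number $\tau$ is bounded and the $c_k$ are bounded away from one, uniformly in $x$. Put
$$v_k=\frac{c_k^2}{1-c_k^2}=\tau d_kc_k=\tau^2d_k^2(1-c_k^2).$$
These weights increase in $k$, sum to $\tau nx$, and satisfy $v_n\le Cv_1\le C\tau x$. Consider
$$V=\tau\sum_kd_kg_kg_k'-\frac12\sum_kv_k(g_k^2+g_k'^2).$$
The formula for the bivariate normal density with correlation $c_k$ gives $\mathbb Ee^V=\prod_k(1-c_k^2)^{1/2}$.

On $\mathcal E\cap\{q\ge x\}$, inequality (4.14) gives $\xi^\top\xi'\ge nx(1-Cn^{-1/2})$ and $\sum_kv_kg_k^2\le\tau nx(1+Cn^{-1/2})$, and the same for $g'$. So on this event
$$V\ge-Cn^{-1/2}\sum_kv_k\ge Cn^{-1/2}\sum_k\log(1-c_k^2).$$
By Markov's inequality,
$$\mathbb P(\mathcal E,\ q\ge x)\le\exp\Big(\big(\tfrac12-Cn^{-1/2}\big)\sum_k\log(1-c_k^2)\Big).$$
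For every integer $i\ge1$, Jensen's inequality with weights $d_k/n$, followed by Cauchy–Schwarz and (4.13), gives
$$x^{2i}\le\Big(\frac1n\sum_kd_kc_k^i\Big)^2\le\frac\kappa n\sum_kc_k^{2i}.$$
Dividing by $i$ and summing over $i$, we obtain $\sum_k\log(1-c_k^2)\le(n/\kappa)\log(1-x^2)$.

The same bounds hold for $-q$ by symmetry. Thus $Y=-\frac n2\log(1-q^2)$ satisfies $\mathbb P(\mathcal E,\ Y\ge t)\le2e^{-(1-o(1))t/\kappa}$, uniformly in $t>0$. The expectation (4.15) equals $\mathbb E[\mathbb 1_{\mathcal E}\,e^{(1-p/n)Y}]$, and it is bounded because $1-\gamma<1/\kappa$. ∎

### 4.4 Proofs of the minimax upper bounds

In both proofs we take an arbitrary sequence of admissible alternatives and find a subsequence along which the power tends to one. By invariance we may assume $\bar\Sigma=I$, so that $\sup_t\|\Sigma(t)\|\le C$. We say that a statistic *rejects* if it exceeds its critical value with probability tending to one.

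**Proof of Theorem 3.2.** The radius $L\in[L_1,L_2]$ may depend on $n$; this does not affect (4.11).

*Step 1: choice of the weights.* Take a unit vector $u$ and $t_*\in J$ with $|f_u(t_*)|\ge(1+\varepsilon)\rho$. Choose $j$ with $2^{-j}\in(h/2,h]$, and let $l$ be the integer part of $2^jt_*$. We may assume $2^{-j}/h\to\kappa\in[1/2,1]$. For unit vectors $v$ put
$$g_v(x)=\rho^{-1}f_v\big(2^{-j}(l+x)\big).$$
These functions belong to $\mathcal H(\beta,(2^{-j}/h)^\beta)$, and their domains exhaust $\mathbb R$ as $n\to\infty$.

Fix $i$. Let $w(t)=w_i(2^jt-l)$, $a=a(i,j,l)$ and $\Delta=\mathbb E_\Sigma S_a=\sum_ka_k(\Sigma_k-I)$. The centered vector $(w[k]-\int w)_k$ has squared norm asymptotic to $n2^{-j}\|w_i\|_{L^2}^2$. Hence $|a|_\infty^2\le C\rho^2/(p+\ell)$ by (4.11). Also $\log(1/\alpha_{ij})\sim\ell$. Theorem 2.1(ii) therefore gives
$$q_a^1(\alpha_{ij})\le(1+o(1))\sqrt p\,(\theta+1/\theta).\tag{4.16}$$

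Since $\sum_kf_v[k]=0$, the centering constant does not contribute to $v^\top\Delta v=\sum_ka_kf_v[k]$. Suppose that for some $v=v_n$ and $M_n>0$, the functions $g_v/M_n$ converge uniformly to a function $g$ on a neighborhood of the support of $w_i$. Riemann approximation and (4.11) then give
$$v^\top\Delta v=M_n\sqrt p\,\theta\left(\frac{\sqrt\kappa\,\langle w_i,g\rangle}{\|\psi_\beta\|_{L^2}\|w_i\|_{L^2}}+o(1)\right).\tag{4.17}$$
Moreover $v^\top S_av$ has bounded variance and $v^\top Sv\to1$ in probability, so
$$\Psi_a^1\ge(1+o_P(1))\big(v^\top\Delta v+O_P(1)\big).\tag{4.18}$$

Suppose first that, for some $K$, the quantity $M_n=\sup_v\sup_{|x|\le K}|g_v(x)|$ tends to infinity along a subsequence. Choose $v$ attaining the supremum. By Lemma 4.1, a subsequence of $g_v/M_n$ converges uniformly on $[-K,K]$ to a nonzero $g$. Choose $w_i$ supported in $(-K,K)$ with $\langle w_i,g\rangle>0$. Then $\Psi_a^1$ rejects, by (4.16)–(4.18).

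We may therefore assume that the $g_v$ are locally bounded, uniformly in $v$ and $n$. Along a subsequence, $g_u$ converges locally uniformly to some $g\in\mathcal H(\beta,\kappa^\beta)$, and $|g(x_*)|\ge1+\varepsilon$ for some $x_*\in[0,1]$. One of the functions $x\mapsto\pm g(x_*+x/\kappa)/(1+\varepsilon)$ is admissible in the definition of $\psi_\beta$. Hence
$$\sqrt\kappa\,\|g\|_{L^2}\ge(1+\varepsilon)\|\psi_\beta\|_{L^2},$$
where the left side may be infinite. On each compact interval the $w_i$ are dense in $L^2$. By (4.17) we can thus fix $i$ such that, for large $n$,
$$u^\top\Delta u\ge(1+\varepsilon/2)\sqrt p\,\theta.\tag{4.19}$$

On the cells that meet the support of $w$ we have $\|\Sigma_k-I\|\le C\rho$. On the other cells the $a_k^2$ sum to $O(h)$. Consequently
$$\|\Delta\|\le C\sqrt p\,\theta,\qquad\sum_ka_k^2\|\Sigma_k-I\|\to0.\tag{4.20}$$
If $\theta\to\infty$, then $\Psi_a^1$ rejects by (4.16), (4.18) and (4.19). It remains to treat $\theta\to\theta_\infty<\infty$. In that case $\ell=O(p)$ and $p\to\infty$.

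*Step 2: the trace.* Apply Lemma 4.2 and (4.1) with $x=2\ell$, and use (4.20). Outside an event of probability $Ce^{-2\ell}$,
$$\|S^{-1}-I\|=o(1),\qquad\|S_a\|\le C\sqrt p,\qquad|\operatorname{tr}S_a-\operatorname{tr}\Delta|\le Cp .$$
On the same event $\Psi_a^2=|\operatorname{tr}\Delta|+o(p^{3/2})$. The argument also applies under $\mathbb P_0$, with $\Delta=0$, and shows that $q_a^2(\alpha_{ij})=o(p^{3/2})$. So either $\Psi_a^2$ rejects along a subsequence, or $\operatorname{tr}\Delta=o(p^{3/2})$. We assume the latter.

*Step 3: the largest eigenvalue.* Fix $\vartheta\in(\theta_\infty,(1+\varepsilon/2)\theta_\infty)$ and use the weights (4.10). By (4.20), $\sum_km_k^2\|\Sigma_k-I\|=o(p)$, which implies the first condition in (3.3). It also gives, with an error in operator norm,
$$\Theta=xI-s\Delta-\sum_k\frac{m_k^2}{1+m_k}\Sigma_k=pI-\frac{\sqrt p}\vartheta\,\Delta+o(p).$$
Hence $\operatorname{tr}\Theta=p^2+o(p^2)$, and $u^\top\Theta u\le-cp$ by (4.19). Proposition 3.3(b) and (4.9) show that $\Psi_a^1>\sqrt p(\vartheta+1/\vartheta)$ with probability tending to one. Since $\vartheta>\theta_\infty\ge1$, this exceeds the bound (4.16). ∎

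**Proof of Theorem 3.4(ii).** We use only weights with $j=l=0$ and fixed $i$, so their levels $\alpha_{i0}$ do not depend on $n$.

*Step 1: deviations in many directions.* For such a vector $a$, we have $\sqrt n\,a_k=(1+o(1))\,\tilde w[k]$ for a fixed step function $\tilde w$. Either $\tilde w\equiv1$ or $\int_0^1\tilde w=0$. Put $G=S'^{-1}$ and $V_a=n\Psi_a^3/|\mathcal K|^2$.

Condition on $G$. For distinct $k,k'\in\mathcal K$, the variable $(X_k^\top GX_{k'})^2$ has mean $\operatorname{tr}(G\Sigma_kG\Sigma_{k'})$ and second moment at most $C\|G\|_F^4$. Terms with disjoint pairs of indices are independent. The conditional variance of $V_a$ is therefore at most $C\|G\|_F^4/|\mathcal K|$. Its conditional mean is
$$\|G^{1/2}\tilde\Delta G^{1/2}\|_F^2+O\big(\|G\|_F^2/|\mathcal K|\big),\qquad\tilde\Delta=\frac{\sqrt n}{|\mathcal K|}\sum_{k\in\mathcal K}a_k\Sigma_k .$$
By equicontinuity, $\|\tilde\Delta-\int\tilde w\Sigma\|\to0$. Since $\|G^{1/2}MG^{1/2}\|_F\le\|M\|\|G\|_F$ for symmetric $M$, we obtain
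$$V_a=\Big\|G^{1/2}\Big(\int\tilde w\Sigma\Big)G^{1/2}\Big\|_F^2+o_P(1)\,\|G\|_F^2.\tag{4.21}$$

Under $\mathbb P_0$, $\lambda_{\min}(S')\ge(1-\sqrt\gamma)^2/2$ with probability tending to one (Davidson and Szarek, 2001, Theorem II.13). By (4.21), the critical value for $V_a$ is then at most $C_1p$ if $\tilde w\equiv1$, and it is $o(p)$ if $\int\tilde w=0$. Under the alternative, $G\succeq cI$ with probability tending to one, by Lemma 4.2.

Suppose that $\|\int\tilde w\Sigma\|_F^2\ge cp$ along a subsequence, for some centered $\tilde w$. On the event $\{\|G\|_F^2>2C_1p\}$, the statistic with constant weights exceeds its critical value. On the complement, the statistic with weights $\tilde w$ does. Both claims follow from (4.21), up to events of vanishing probability. So the power tends to one.

We may therefore assume $\|\int\tilde w\Sigma\|_F=o(\sqrt p)$ for every centered $\tilde w$. Taking centered indicator functions gives $\|\int_B(\Sigma-I)\|_F=o(\sqrt p)$ for every interval $B\subset[0,1]$ with rational endpoints. By equicontinuity in operator norm, $\sup_t\|\Sigma(t)-I\|_F=o(\sqrt p)$. Hence
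$$\max_k\|\Sigma_k-I\|_1=o(p).\tag{4.22}$$

*Step 2: the largest eigenvalue.* Take unit vectors $u$ with $\int f_u^2\ge e_\gamma+\varepsilon$. We may assume that $f_u\to f\in\mathcal F$ uniformly. Since $e:=\int f^2>\gamma/(1-\gamma)$, there is $s_0$ with
$$\gamma/e<s_0<\sqrt{\gamma(1-\gamma)/e}<1-\gamma .$$
As $f\ge-1$ and $\int f=0$, the function $r=\gamma-s_0f$ satisfies
$$\sup r<1,\qquad\int r=\gamma,\qquad\int r^2<\gamma,\qquad\int r(1+f)<0.\tag{4.23}$$

Choose $w_i$ uniformly close to $-r/(1-r)$ on $[0,1]$. By the intermediate value theorem there is $x_0$ close to zero such that $\tilde m=x_0-w_i$ and $\tilde r=\tilde m/(1+\tilde m)$ satisfy $\int\tilde r=\gamma$. If the approximation is close enough, then $\inf\tilde m>-1$ and $\tilde r$ also satisfies the strict inequalities in (4.23). The last of these shows that $w_i$ is not constant on $[0,1]$.

The weights $m_k=\tilde m[k]$ thus have the form $x/n-sa_k$, with $a=a(i,0,0)$ and $s>0$. They satisfy (3.2) by (4.23). The first two conditions of (3.3) follow from (4.22). The third holds because
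$$u^\top\Theta u=n\int\tilde r(1+f)+o(n)\le-cp .$$
By Proposition 3.3(a) and (4.9), $q_a^1(\alpha_{i0})\le x/s$ for large $n$. By part (b), $\Psi_a^1>x/s$ with probability tending to one. ∎

**Proof of Corollary 3.5.** By Lemma 4.1, the maximum $\omega_\gamma>0$ is attained at some $f_*$. The first assertion is Theorem 3.4(i) with $f=(1-\varepsilon)f_*$.

For the second, the set $\{f\in\mathcal F:\sup_J|f|\ge(1+\varepsilon)\omega_\gamma\}$ is compact, and $\int f^2>e_\gamma$ on it. If it is nonempty, then $\gamma<1$ and the minimum of $\int f^2$ over it exceeds $e_\gamma$. Theorem 3.4(ii) now applies. ∎
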